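# Smooth Coverage Objectives with Globally Convergent Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a swarm can be steered to a prescribed distribution by descent on an objective that is smooth in the $L^2$-Wasserstein space. A smooth, geodesically convex objective always has a Dirac minimizer, so convexity is of no help. We show that the answer is nevertheless positive. For every target on a convex body, we construct an objective with Lipschitz gradient whose proximal recursion and gradient flow reach the target from every absolutely continuous initial measure. For data of finite entropy, the squared error is $O(\log t/t)$, uniformly in the target. For targets with density bounded above and below, a second objective gives exponential convergence, even from singular data. Both descents run on finitely many agents without a kernel, and the many-agent limit is uniform in time. Finally, we determine the leading term of the shortest deployment time among all continuous feedback laws of a given gain, and show that these gradient flows attain it in the limit.

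## 1 Introduction

A coverage task for a large swarm is specified by a target probability measure, but it is carried out by individual agents. Krishnan and Martínez [1] connect the two scales through an objective $F$ on probability measures, which they minimize by a proximal recursion and then discretize. Their standing assumption is that $F$ is $l$-smooth and strictly geodesically convex. Their main example, the squared Wasserstein distance to the target, does not satisfy it, as they point out. This raises a design question: for which targets is there a smooth objective whose descent achieves coverage?

Smoothness is worth keeping, since it gives bounded feedback gains and a well-posed many-agent limit. It also makes the problem hard. A smooth descent never splits an atom, so spurious critical points are unavoidable. One has to show that no diffuse swarm is attracted to them, and there is no noise to help.

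**Related work.** At the microscopic scale, the standard algorithms are Lloyd's method [2] and its load-balancing variant [3]. For the latter, Mérigot, Santambrogio and Sarrazin [4] prove a Polyak–Łojasiewicz inequality with an error term depending on the separation of the agents. Their objective is not smooth at collisions.

At the macroscopic scale, the usual candidates are kernel discrepancies [5] and Sinkhorn divergences. The Coulomb discrepancy flow converges exponentially to targets bounded below [6, 7], but its kernel is singular. For more regular Sobolev kernels, the convergence proved in [7] is local and polynomial. Lin and Rigollet [8] obtain global convergence for a class of interaction energies that includes smooth kernels, with the uniform measure as target. They use entropy as a second Lyapunov function, as we also do. The Sinkhorn flow is analyzed in [9] for Gaussian source and target. We know of no earlier smooth objective with a global convergence guarantee for a general target.

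Our construction uses barycentric weak transport [10], whose optimizers were described by Gozlan and Juillet [11]. The functional $F_L$ below is not new. Up to a factor, it is the value of the extrapolation problem of Gallouët, Natale and Todeschi [12]. It is also the $C^{1,1}$ approximation of $W_2^2$ that Bertucci and Lions [13] apply to Hamilton–Jacobi equations. What we add is the long-time analysis of its descent, and a self-tuning version $\Psi$ that handles every target.

**Contributions.**

1. Every target, including a discrete or fractal one, has a smooth objective that attracts all absolutely continuous swarms (Theorem 1).
2. For nondegenerate targets, descent on $F_L$ converges exponentially (Theorem 2).
3. The limits of many agents and long time can be taken in any order (Theorem 3).
4. Deploying all swarms with $\mu(B_r)\le Mr^s$, where $d-1<s\le d$, takes time $(1+o(1))\log M/(s-d+1)$ at unit gain, and smooth gradient flows achieve this (Theorem 4).

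The convergence results share one mechanism. Wherever the optimal coupling would split the mass at a point, the descent stretches space at its maximal rate. A swarm that stayed near a spurious critical point would therefore be diluted forever, which is impossible in a bounded domain.

**Paper outline.** Section 2 states the problem and defines the objectives, and Section 3 collects preliminaries. Sections 4 and 5 treat the macroscopic and multi-agent descents. Section 6 concerns time optimality. The lemmas are proved in the Appendix.

**Notation.** Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior. We normalize $\operatorname{diam}\Omega=1$ and $0\in\Omega$. Lebesgue measure is $|\cdot|$, and $B_r(x)$ is the closed ball. The space $\mathcal P(\Omega)$ of probability measures carries the distance $W_2$.

We write $\mathcal X$ for the $\Omega$-valued random variables on a fixed atomless standard probability space. This is a closed convex subset of $L^2$, whose inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For $X\sim\mu$ we set $F(X)=F(\mu)$. A measure $\nu$ on $\Omega$ with density $\rho$ has entropy $H(\nu)=\int\rho\log(|\Omega|\rho)\ge-1$.

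## 2 Objective design problem

**Definition 1 (Smooth objective).** A functional $F:\mathcal P(\Omega)\to\mathbb R$ is *$l$-smooth* if there are $l$-Lipschitz fields $\xi_\mu:\Omega\to\mathbb R^d$, with $x-\xi_\mu(x)/l\in\Omega$, such that for all $X,X'\in\mathcal X$,
$$
\|\xi(X)-\xi(X')\|\le l\|X-X'\|,\qquad
|F(X')-F(X)-\langle\xi(X),X'-X\rangle|\le\tfrac l2\|X'-X\|^2 .
$$
Here $\xi(X)=\xi_\mu(X)$ for $X\sim\mu$. We write $|\nabla F|(\mu)=\|\xi(X)\|$.

This implies the smoothness, Lipschitz and boundary requirements of [1, Assumption 1], for every base measure. For $0<\tau<1/l$, the *descent with step $\tau$* is the proximal recursion of [1]:
$$
\mu_{t+\tau}\in\arg\min_{\nu\in\mathcal P(\Omega)}\ \frac1{2\tau}W_2^2(\mu_t,\nu)+F(\nu),\qquad t\in\tau\mathbb N. \tag{1}
$$
The descent with step $0$ is the gradient flow $\dot X_t=-\xi(X_t)$, with $X_t\sim\mu_t$.

**Problem.** Given $\mu^*\in\mathcal P(\Omega)$, find a smooth objective with unique minimizer $\mu^*$ whose descent converges to $\mu^*$ from every absolutely continuous $\mu_0$.

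*Convex objectives.* Suppose $F$ is smooth and geodesically convex, and let $c$ minimize $x\mapsto F(\delta_x)$ on $\Omega$. For $X\sim\mu$, the laws of $(1-t)c+tX$ form a geodesic, so
$$
F(\mu)\ge F(\delta_c)+\xi_{\delta_c}(c)\cdot(\mathbb EX-c)\ge F(\delta_c).
$$
A convex solution therefore exists only when the task is rendezvous. See [14] for a much more general rigidity of continuous geodesically convex functionals.

*The proposed objectives.* For a coupling $X\sim\mu$, $Y\sim\mu^*$, put
$$
Z=\mathbb E[Y\mid X],\qquad D=\|X-Z\|^2,\qquad V=\|Y-Z\|^2 .
$$
Thus $Z$ is the centroid of the share of the target assigned to $X$, and $D+V=\|X-Y\|^2\le1$. For $L\ge2$, minimizing over couplings, define
$$
F_L(\mu)=\frac12\min\Big\{D+\Big(1-\frac1L\Big)V\Big\},\qquad
G(\mu)=\min\frac{D+V}{1+V/(2d)},\qquad \Psi=\frac{G^2}4 .
$$
Both minimizations give a small reward for splitting mass. Directly from the definitions,
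$$
\tfrac12W_2^2(\mu,\mu^*)\le2F_L(\mu)\le W_2^2(\mu,\mu^*),\qquad
\tfrac45W_2^2(\mu,\mu^*)\le G(\mu)\le W_2^2(\mu,\mu^*). \tag{2}
$$
In particular, $\mu^*$ is the unique minimizer of $F_L$ and of $\Psi$.

## 3 Mathematical preliminaries

### 3.1 Descent on a smooth objective

Set $\alpha=-\tau^{-1}\log(1-\tau l)\ge l$ for $\tau>0$, and $\alpha=l$ for $\tau=0$.

**Lemma 1 (Well-posedness).** *Let $F$ be $l$-smooth and $0\le\tau<1/l$.*

*(i) For $\tau>0$ and $X\sim\mu$, there is a unique $X^+\in\mathcal X$ with $X=X^++\tau\xi(X^+)$. It is the unique minimizer of $X'\mapsto\frac1{2\tau}\|X'-X\|^2+F(X')$, and its law $\mu^+$ is the unique successor of $\mu$ in (1).*

*(ii) The gradient flow exists and is unique. Its value at time $t$ is the limit of the descents with steps $t/n$.*

*(iii) One has $X_t=\Phi_t^{\mu_0}(X_0)$ for an $e^{\alpha t}$-Lipschitz map $\Phi_t^{\mu_0}:\Omega\to\Omega$, and $\mu_0\mapsto(\mathrm{id},\Phi_t^{\mu_0})_\#\mu_0$ is continuous. Two descents satisfy*
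$$
W_2(\mu_t,\mu_t')\le e^{\alpha t}W_2(\mu_0,\mu_0'). \tag{3}
$$

### 3.2 Barycentric transport

The next lemma, and the part of Lemma 3 concerning $F_L$, are known in substance [11–13]. We include proofs in the form we need.

**Lemma 2 (Optimal couplings).** *The minima defining $F_L$ and $G$ are attained. Let $(X,Y)$ be optimal for $F_L(\mu)$, and put $P=(LX-Z)/(L-1)$.*

*(i) There is a convex $\phi:\mathbb R^d\to\mathbb R$, with all subgradients in $\Omega$, such that $Y,Z\in\partial\phi(P)$ almost surely.*

*(ii) Every $x\in\mathbb R^d$ has a unique decomposition $Lx=(L-1)p+z$ with $z\in\partial\phi(p)$. The map $z_{\mu,L}:x\mapsto z$ is the $L$-Lipschitz gradient of a convex function, and $Z=z_{\mu,L}(X)$.*

*(iii) For any $X\sim\mu$ and $X'\sim\mu'$ in $\mathcal X$, and any $L,L'\ge2$, the variables $Z=z_{\mu,L}(X)$ and $Z'=z_{\mu',L'}(X')$ satisfy*
$$
\langle LX-Z,\,Z'-Z\rangle\le0. \tag{4}
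$$

**Lemma 3 (Smoothness).** *The objective $F_L$ is $(L-1)$-smooth, with $\xi_\mu=\mathrm{id}-z_{\mu,L}$.*

*The objective $\Psi$ is $(3d+6)$-smooth, with $\xi_{\mu^*}=0$. For $\mu\ne\mu^*$, the optimal couplings for $G(\mu)$ are those for $F_L(\mu)$ with $L=2d/G(\mu)$, and*
$$
\xi_\mu=\frac{G(\mu)}{1+V/(2d)}\,(\mathrm{id}-z_{\mu,L}).
$$

## 4 Macroscopic descent schemes

The following observation links the splitting of mass to the expansion of volume.

**Lemma 4 (Splitting forces stretching).** *Let $\mu$ have density $\rho$, and let $(X,Y)$ be optimal for $F_L(\mu)$. Let $U$ be the set where $z_{\mu,L}$ is differentiable and $L$ is an eigenvalue of $\nabla z_{\mu,L}$. Then:*

*(i) $\mu(U)\ge V$;*

*(ii) if $\mu^*$ has density at most $b$, then $\rho\le bL^d$ almost everywhere outside $U$.*

Consider a proximal step $\mu\to\mu^+$ for either objective. By Lemmas 1 and 3,
$$
X=S(X^+),\qquad S=\mathrm{id}+h(\mathrm{id}-z_{\mu^+,L}).
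$$
For $F_L$ we have $h=\tau$. For $\Psi$ and $\mu^+\neq\mu^*$, we have $L=2d/G$ and $h=\tau G/(1+V/(2d))$, evaluated at $\mu^+$.

In both cases $h(L-1)<1$, so $S$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$. The descent therefore preserves absolute continuity and atomlessness, which verifies [1, Assumption 2] for these objectives. If $\nu\le\mu$ has density $\rho$, then $\nu^+=S^{-1}_\#\nu\le\mu^+$ has density
$$
\rho^+=(\rho\circ S)\det\nabla S. \tag{5}
$$
The eigenvalues of $\nabla S$ lie in $[1+h-hL,\,1+h]$. The lower endpoint is attained on the set $U$ of Lemma 4 for $\mu^+$.

**Theorem 1 (Global convergence to an arbitrary target).** *Let $\mu^*\in\mathcal P(\Omega)$ and $0\le\tau<1/(3d+6)$. The descent on $\Psi$ converges to $\mu^*$ from every absolutely continuous $\mu_0$. If $H(\mu_0)<\infty$, then*
$$
W_2^2(\mu_t,\mu^*)\le\frac{13}{t}\Big(1+\frac{H(\mu_0)}d+\log t\Big),\qquad t\ge1 .
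$$

**Proof.** First let $\tau>0$. Choose $\nu_0\le\mu_0$ with finite entropy and mass $1-\eta$, and transport it by (5). Fix $t\in\tau\mathbb N$, $t\geq 1$, and suppose $G(\mu_t)>4\eta$. Since $G$ is nonincreasing along the descent, the same holds at all earlier times.

Consider one step $\mu\to\mu^+$ up to time $t$. Write $G=G(\mu)$ and $G^+=G(\mu^+)$, and evaluate $D,V,L,U$ at $\mu^+$. Then
$$
\tfrac45\tau G^+\le h\le\tau G^+,\qquad V\ge G^+-D,\qquad LG^+=2d .
$$
From $\log u\le u-1$ we get $\log\det\nabla S\le h(d-L\mathbf 1_U)$. Lemma 4(i) gives $\nu^+(U)\ge V-\eta$. Put $q=hD/G^+$. By (5) and $L\eta\le d/2$,
$$
H(\nu^+)-H(\nu)=\int\log\det\nabla S\,d\nu^+
\le h\big(d-L(G^+-D-\eta)\big)\le-\frac{dh}2+2dq. \tag{6}
$$

The decrease of $G$ controls the last term. Indeed, $\|X^+-X\|^2=h^2D$, so the minimality of $X^+$ gives
$$
G^2-(G^+)^2\ge\frac{2h^2D}\tau\ge\frac85\,q\,(G^+)^2 .
$$
Since $q\le\tau<1/12$, it follows that $q\le\log(1+\frac85q)\le2\log(G/G^+)$. Hence (6) becomes
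$$
H(\nu^+)+4d\log G^+\le H(\nu)+4d\log G-\frac{2d}5\,\tau G^+ .
$$
Sum over the steps, using $H\ge-1$, $G\le1$ and the monotonicity of $G$:
$$
\frac{2d}5\,t\,G(\mu_t)\le H(\nu_0)+1+4d\log\frac1{G(\mu_t)} .
$$
Either $G(\mu_t)\le1/t$, or the last logarithm is at most $\log t$. In all cases,
$$
G(\mu_t)\le\max\Big\{4\eta,\ \frac{10}t\Big(1+\frac{\max\{H(\nu_0),0\}}d+\log t\Big)\Big\}. \tag{7}
$$
This bound does not involve $\tau$, so by Lemma 1(ii) it also holds for the flow.

If $H(\mu_0)<\infty$, take $\nu_0=\mu_0$ and use (2). In general, let $\nu_0$ have density $\min\{\rho_0,n\}$, where $\rho_0$ is the density of $\mu_0$. Then (7) gives $\limsup_tG(\mu_t)\le4\eta$, and $\eta\to0$ as $n\to\infty$. $\square$

The descent on $\Psi$ raises $L$ as it approaches the target, and slows down to keep its gain bounded. For regular targets a fixed $L$ suffices, and the rate becomes exponential.

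**Assumption 1 (Nondegenerate target).** The target has a density with $0<a\le\rho^*\le b$ almost everywhere on $\Omega$.

No continuity of $\rho^*$ is required.

**Lemma 5 (Polyak–Łojasiewicz inequality for bounded densities).** *Under Assumption 1, for every $R$ there is $K=K(\Omega,a,R)$ such that*
$$
W_2(\mu,\mu^*)\le K\,|\nabla F_L|(\mu)
$$
*for all $L\ge2$ and all $\mu\in\mathcal P(\Omega)$ with density at most $R$.*

For $M\ge1$, let $\mathcal F(s,M)$ be the compact convex set of $\mu\in\mathcal P(\Omega)$ with $\mu(B_r(x))\le Mr^s$ for all $x$ and $r>0$. The case $s=d$ is a density bound, while $s<d$ allows singular measures.

**Theorem 2 (Exponential convergence).** *Let Assumption 1 hold, and let $L>d$, $l=L-1$ and $0\le\tau<1/l$.*

*(i) The descent on $F_L$ converges to $\mu^*$ from every absolutely continuous $\mu_0$.*

*(ii) Let $s=d-1+\theta$, with $0<\theta\le1$ and $\theta l>d-1$. There are $C,c>0$, independent of $M$, such that every $\mu_0\in\mathcal F(s,M)$ satisfies*
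$$
W_2(\mu_t,\mu^*)\le Ce^{-c(t-t_0)}\qquad\text{for }t\ge t_0:=\frac{\log M}{\theta\alpha-(d-1)} .
$$

**Proof.** *Step 1: high densities decay.* Put $\kappa=\alpha-(d-1)>0$. Consider a proximal step from an absolutely continuous $\mu$, and let $\nu\le\mu$ have density $\rho$. On $U$,
$$
\det\nabla S\le(1+\tau)^{d-1}(1-\tau l)\le e^{-\kappa\tau}.
$$
Outside $U$, Lemma 4(ii) bounds the density of $\mu^+$, and hence that of $\nu^+$, by $bL^d$. Iterating (5), we find that every $\nu_0\le\mu_0$ with density $\rho_{\nu_0}$ yields a measure $\nu_t\le\mu_t$ of the same mass with
$$
\|\rho_{\nu_t}\|_\infty\le\max\{bL^d,\ e^{-\kappa t}\|\rho_{\nu_0}\|_\infty\}. \tag{8}
$$
For the flow, the same statement follows by taking weak limits.

*Step 2: the swarm approaches a set of bounded densities.* Let $R=bL^d+2^d/|\Omega|$. Let $\delta_t$ be the $W_2$-distance from $\mu_t$ to the measures in $\mathcal P(\Omega)$ with density at most $R$.

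In case (i), apply (8) to the density $\min\{\rho_0,bL^de^{\kappa t}\}$. The omitted mass $\eta_t$ tends to $0$. Adding it to $\nu_t$ as a uniform density shows that $\delta_t\le\sqrt{\eta_t}\to0$.

In case (ii), put $\beta=\theta\alpha-(d-1)>0$. Fix $t\ge t_0$, and let
$$
r=e^{-\alpha t-\beta(t-t_0)}\le1.
$$
Let $\mu_0'$ be the law of $(1-r)X_0+rA$, with $A$ uniform on $\Omega$ and independent of $X_0$. Then $W_2(\mu_0,\mu_0')\le r$, and the density of $\mu_0'$ at $w$ is
$$
\frac{\mu_0\{x:\ w\in(1-r)x+r\Omega\}}{r^d|\Omega|}\le\frac{M(2r)^s}{r^d|\Omega|}\le\frac{2^d}{|\Omega|}Mr^{\theta-1}.
$$
For the first inequality, the set has diameter at most $2r$ if $r\le\frac12$, and $M(2r)^s\ge1$ otherwise.

Our choice of $r$ gives $Mr^{\theta-1}e^{-\kappa t}=e^{-\theta\beta(t-t_0)}\le1$. By (8), the descent from $\mu_0'$ has density at most $R$ at time $t$. By (3),
$$
\delta_t\le e^{\alpha t}r=e^{-\beta(t-t_0)} .
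$$

*Step 3: decay of the objective.* The function $|\nabla F_L|$ is $l$-Lipschitz for $W_2$. Lemma 5 therefore gives
$$
W_2(\mu_t,\mu^*)\le K|\nabla F_L|(\mu_t)+(1+Kl)\delta_t.
$$
With $f_t=F_L(\mu_t)\le\frac12$ and $C_1=(1+Kl)^2/K^2$, this and (2) yield
$$
|\nabla F_L|^2(\mu_t)\ge K^{-2}f_t-C_1\delta_t^2 .
$$
For the flow, $\dot f_t=-|\nabla F_L|^2(\mu_t)\le-K^{-2}f_t+C_1\delta_t^2$. For $\tau>0$, Lemma 1(i) gives $f_t+\frac\tau2|\nabla F_L|^2(\mu_t)\le f_{t-\tau}$, so
$$
\Big(1+\frac\tau{2K^2}\Big)f_t\le f_{t-\tau}+\frac\tau2C_1\delta_t^2 .
$$
Grönwall's inequality gives $f_t\to0$ in case (i), and $f_t\le C'e^{-2c(t-t_0)}$ in case (ii). We conclude by (2). $\square$

**Remark 1 (Sharpness of the rates).** No smooth objective converges faster than exponentially. At a minimizer $\mu^*$ the gradient vanishes, so $|\nabla F|(\mu)\le lW_2(\mu,\mu^*)$ and $W_2(\mu_t,\mu^*)\ge e^{-lt}W_2(\mu_0,\mu^*)$. For $\Psi$ and a Dirac target, the flow obeys $\dot G=-2G^2$. The rate of Theorem 1 is thus sharp for that objective, up to the logarithm.

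## 5 Multi-agent descent algorithms

For $\mathbf x\in\Omega^N$, let $\widehat\mu^N_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$. Our objectives are smooth at atomic measures too, so the variational discretization of [1] needs no kernel. It reads
$$
\mathbf x(t+\tau)=\arg\min_{\mathbf x'\in\Omega^N}\ \frac1{2\tau N}\sum_{i=1}^N|x_i'-x_i(t)|^2+F(\widehat\mu^N_{\mathbf x'}). \tag{9}
$$
By Lemma 1, $X^+$ is a function of $X$. The measures $\widehat\mu^N_t=\widehat\mu^N_{\mathbf x(t)}$ therefore solve (1) exactly. The next theorem gives the double limit sought in [1, Section 2].

**Theorem 3 (Many-agent limit, uniformly in time).** *Let $\mu_t$ be a descent covered by Theorem 1 or Theorem 2. Let $\widehat\mu_t^N$ be the descent with the same objective and step, started from empirical measures with $\varepsilon_N=W_2(\widehat\mu_0^N,\mu_0)\to0$. Then*
$$
\sup_tW_2(\widehat\mu^N_t,\mu_t)\to0 .
$$
*Hence $\widehat\mu_t^N\to\mu^*$ as $N,t\to\infty$ in any manner. In the setting of Theorem 2(ii), the supremum is $O(\varepsilon_N^\gamma)$, with $\gamma=c/(\alpha+c)$.*

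**Proof.** By (2) and the monotonicity of the objective, every descent satisfies $W_2(\mu_t,\mu^*)\le\sqrt2\,W_2(\mu_T,\mu^*)$ for $t\ge T$. Apply (3) up to time $T$, and this inequality to both descents afterwards. We obtain
$$
\sup_tW_2(\widehat\mu^N_t,\mu_t)\le\sqrt2\,e^{\alpha T}\varepsilon_N+2\sqrt2\,W_2(\mu_T,\mu^*).
$$
Let $N\to\infty$ and then $T\to\infty$. For the rate, take $T$ within one step of $\log(1/\varepsilon_N)/(\alpha+c)$. $\square$

**Remark 2 (Implementation).** For $F_L$, the update (9) is a damped Lloyd step,
$$
x_i^+=\frac{x_i+\tau z_i}{1+\tau},
$$
where $z_1,\dots,z_N$ are the centroids of a splitting of $\mu^*$ into $N$ measures of equal mass. Such centroid vectors form a compact convex set $\mathcal C_N$. With $L'=L/(1-\tau l)$, one has
$$
L'\mathbf x-\mathbf z=\frac{1+\tau}{1-\tau l}\,(L\mathbf x^+-\mathbf z).
$$
By (11) in the Appendix, $\mathbf z$ is therefore the Euclidean projection of $L'\mathbf x$ onto $\mathcal C_N$. Each step is one convex program in the current positions.

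## 6 Time-optimal deployment

Theorem 2 contains a waiting time proportional to $\log M$. We now compare it with what any feedback law can achieve.

**Definition 2 (Deployment law).** A *deployment law of unit gain* is a family of $e^t$-Lipschitz maps $\Phi_t^\mu:\Omega\to\Omega$, indexed by $t\ge0$ and $\mu\in\mathcal P(\Omega)$, such that $\mu\mapsto(\mathrm{id},\Phi_t^\mu)_\#\mu$ is continuous for each $t$.

Here $\Phi^\mu_t(x)$ is the position of the agent that starts at $x$ in the swarm $\mu$. This notion of continuity is the one studied in [15]. The definition covers feedbacks $\dot x=v(t,x,\mu_t)$ on $\Omega$ that are $1$-Lipschitz in $x$ and whose solutions depend continuously on the initial data. By Lemma 1, it covers the gradient flow of every $1$-smooth objective.

Let $T(s,M,\varepsilon)$ be the infimum of the times $t$ at which some such law achieves
$$
W_2\big((\Phi_t^\mu)_\#\mu,\mu^*\big)\le\varepsilon\qquad\text{for all }\mu\in\mathcal F(s,M).
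$$

**Lemma 6 (Measures near a median level set).** *A continuous $g:\Omega\to\mathbb R$ has a unique median $m(g)$ under the uniform measure, and $m$ is $1$-Lipschitz for the supremum norm. There is $C_\Omega\geq 1$ such that, for every $g$ and $\eta\in[0,\frac12]$, some $\nu\in\mathcal P(\Omega)$ is supported within distance $\eta$ of $\{g=m(g)\}$ and satisfies*
$$
\nu(B_r(x))\le C_\Omega\min\{r^{d-1},\,r^d/\eta\}\qquad\text{for all }x\text{ and }r>0 .
$$

**Theorem 4 (Optimal deployment time).** *Let $\mu^*\in\mathcal P(\Omega)$ be any target other than a Dirac mass, and let $\sigma^2$ be the largest eigenvalue of its covariance. For $0<\varepsilon<\sigma$ and $d-1<s\le d$,*
$$
\lim_{M\to\infty}\frac{T(s,M,\varepsilon)}{\log M}=\frac1{s-d+1}.
$$
*The limit is the same if only gradient flows of $1$-smooth objectives are allowed.*

**Proof.** Write $\theta=s-d+1$.

*Upper bound.* Choose a target satisfying Assumption 1 within distance $\varepsilon/2$ of $\mu^*$, and form its objective $F_L$, with $\theta l>d-1$. The objective $F_L/l$ is $1$-smooth, and its flow is that of $F_L$ slowed by the factor $l$. Theorem 2(ii) gives
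$$
T(s,M,\varepsilon)\le\frac{l\log M}{\theta l-(d-1)}+C',
$$
with $C'$ independent of $M$. Divide by $\log M$, let $M\to\infty$, and then let $l\to\infty$.

*Lower bound.* Fix a law and a time $t$. We look for a swarm that the law itself sends close to a hyperplane. Let $\mathsf e$ be a unit vector along which $\mu^*$ has variance $\sigma^2$, and put $g_\mu=\mathsf e\cdot\Phi_t^\mu$. Take $M$ large enough that $\eta=(C_\Omega/M)^{1/\theta}\le\frac12$. Since
$$
\min\{r^{d-1},r^d/\eta\}\le\eta^{-\theta}r^s,
$$
the measures of Lemma 6 belong to $\mathcal F=\mathcal F(s,M)$.

Fix $\zeta>0$. By the continuity in Definition 2, the sets $\{\mu':\|g_\mu-g_{\mu'}\|_{L^2(\mu')}<\zeta\}$ are open, and they cover $\mathcal F$ as $\mu$ varies. Choose a finite subcover, indexed by $\mu_1,\dots,\mu_n$, and a subordinate partition of unity $\chi_j$. The function
$$
\tilde g_\mu=\sum_j\chi_j(\mu)\,g_{\mu_j}
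$$
is $e^t$-Lipschitz and depends continuously on $\mu$ in the supremum norm. Moreover, $\|\tilde g_\mu-g_\mu\|_{L^2(\mu)}<\zeta$.

Define
$$
\Gamma(\mu)=\Big\{\nu\in\mathcal F:\ \int|\tilde g_\mu-m(\tilde g_\mu)|^2\,d\nu\le e^{2t}\eta^2\Big\}.
$$
These sets are convex, and nonempty by Lemma 6. The graph of $\Gamma$ is closed. The Kakutani–Fan–Glicksberg theorem [16] states that a correspondence with these properties, on a compact convex subset of a locally convex Hausdorff space, has a fixed point. So there is $\mu\in\Gamma(\mu)$.

Under this $\mu$, the standard deviation of $g_\mu$ is at most $e^t\eta+\zeta$. The standard deviation along $\mathsf e$ is $1$-Lipschitz for $W_2$. Letting $\zeta\to0$, we obtain
$$
\sup_{\mu\in\mathcal F}W_2\big((\Phi_t^\mu)_\#\mu,\mu^*\big)\ge\sigma-e^t\eta. \tag{10}
$$
Accuracy $\varepsilon$ thus requires $t\ge\theta^{-1}\log(M/C_\Omega)+\log(\sigma-\varepsilon)$. $\square$

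Testing a law on swarms packed into a small ball gives only the lower bound $(\log M)/s$. The slowest swarms are thin sheets adapted to the law.

**Remark 3 (Atomless initial data).** In Theorem 1, "absolutely continuous" cannot be replaced by "atomless", whatever the objective. Let $F$ be smooth, with a unique minimizer $\mu^*$ that is not a Dirac mass. Put
$$
f_0=\min\{F(\mu):W_2(\mu,\mu^*)\ge\sigma/2\}>F(\mu^*).
$$
The proof of (10) applies with $\eta=0$ on $\mathcal F(d-1,C_\Omega)$, for any gain. Hence the nested compact sets $\{\mu_0\in\mathcal F(d-1,C_\Omega):F(\mu_t)\ge f_0\}$ are nonempty. A measure in their intersection is atomless, and its descent does not converge to $\mu^*$.

## 7 Conclusion

The smoothness required in [1] is compatible with global convergence to any target, although it is incompatible with convexity unless the target is a point. The role of convexity is taken by the expansion of volume wherever mass remains to be split. For regular targets, this gives exponential convergence, a polynomial many-agent estimate that is uniform in time, and the optimal leading deployment time.

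We do not know whether every target admits a smooth objective with an exponential rate, and we do not expect the exponent $\gamma$ in Theorem 3 to be optimal. The update (9) is centralized, and its distributed computation is not addressed here.

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

The map
$$
X'\mapsto\frac{X+\tau l\,\big(X'-\xi(X')/l\big)}{1+\tau l}
$$
sends $\mathcal X$ to itself and has Lipschitz constant at most $2\tau l/(1+\tau l)<1$. Its fixed point is $X^+$. Iterating from $X$ shows that the law of $(X,X^+)$ depends only on $\mu$.

The function minimized in (i) is strongly convex, and its gradient vanishes at $X^+$. Problem (1) has a minimizer by compactness. If $(X,X')$ is an optimal coupling of $\mu$ with that minimizer, then $X'$ minimizes the function in (i), so $X'=X^+$.

For (ii), extend $\xi$ to $L^2$ by composing with the projection onto $\mathcal X$. The proximal steps are the implicit Euler scheme for this Lipschitz field. They converge to its flow, which therefore stays in $\mathcal X$.

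For (iii), the equation for $X^+$ gives $\|X^+-X'^+\|\le(1-\tau l)^{-1}\|X-X'\|$. Hence $\|X_t-X_t'\|\le e^{\alpha t}\|X_0-X_0'\|$. This proves (3), and also the asserted continuity, by coupling the initial laws optimally.

Finally, $\mathrm{id}+\tau\xi_{\mu^+}$ has a $(1-\tau l)^{-1}$-Lipschitz inverse on its range. Extend this inverse by Kirszbraun's theorem, project onto $\Omega$, and compose over the steps to obtain $\Phi_t^{\mu_0}$. For the flow, pass to the limit by the Arzelà–Ascoli theorem. $\square$

### A.2 Proof of Lemma 2

The couplings form a weakly compact convex set, on which $D+V$ is continuous. We have $V=\|Y\|^2-\|Z\|^2$ and
$$
\|Z\|^2=\sup_{f\in C(\Omega;\mathbb R^d)}\mathbb E\big[2f(X)\cdot Y-|f(X)|^2\big].
$$
So $V$ is upper semicontinuous, and both minima are attained.

Up to terms fixed by the marginals, $D+(1-1/L)V$ equals $\|LX-Z\|^2/L$. The maps $x\mapsto\mathbb E[Y\mid X=x]$ form a convex subset of $L^2(\mu)$. Optimality therefore gives
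$$
\langle LX-Z,Y'\rangle\le\langle LX-Z,Z\rangle=\langle LX-Z,Y\rangle \tag{11}
$$
for every coupling $(X,Y')$ of $\mu$ and $\mu^*$.

By gluing, every coupling of the law of $P$ with $\mu^*$ arises as such a pair $(P,Y')$. Thus $(P,Y)$ is optimal for $W_2$, and its support is cyclically monotone. Rockafellar's construction [17, Chapter 1] places this support in the graph of $\partial\phi$, where $\phi$ is a proper supremum of affine functions with slopes in $\Omega$. Such a $\phi$ is finite everywhere, and its subgradients lie in $\Omega$. Since $P$ is a function of $X$ and $\partial\phi(P)$ is closed and convex, also $Z\in\partial\phi(P)$. This proves (i).

The decomposition in (ii) is the optimality condition of the strongly convex problem
$$
u(x)=\frac1L\min_p\Big\{(L-1)\phi(p)+\tfrac12|Lx-(L-1)p|^2\Big\}.
$$
This rescaled Moreau envelope is convex, with $L$-Lipschitz gradient $Lx-(L-1)p=z$.

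For (iii), enlarge the probability space. Draw $Y'$ from the optimal coupling for $F_{L'}(\mu')$ given $X'$, conditionally independently of $X$. Then $\mathbb E[Y'\mid X,X']=Z'$, and (11) becomes (4). $\square$

### A.3 Proof of Lemma 3

Let $X,X'\in\mathcal X$ and $\delta=\|X-X'\|$. It suffices to prove that $\xi$ is $l$-Lipschitz and that, for some constant $C$,
$$
F(X')\le F(X)+\langle\xi(X),X'-X\rangle+C\delta^2. \tag{12}
$$
Exchanging $X$ and $X'$ then shows that $\xi$ is the derivative of $F$ along segments. Integration gives the second inequality of Definition 1.

Draw $Y$ from an optimal coupling given $X$, conditionally independently of $X'$. Then
$$
\|X'-Y\|^2=D+V+2\langle X-Z,X'-X\rangle+\delta^2,\qquad
\|Y-\mathbb E[Y\mid X']\|^2\ge V. \tag{13}
$$
The inequality holds because $\mathbb E[Y\mid X,X']=Z$.

*The objective $F_L$.* Inequality (12) follows from (13). Applying (4) in both orders gives $\|Z-Z'\|^2\le L\langle X-X',Z-Z'\rangle$. Equivalently,
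$$
\big\|Z-Z'-\tfrac L2(X-X')\big\|\le\tfrac L2\delta.
$$
Hence $X\mapsto X-Z$ is $(L-1)$-Lipschitz. The pointwise conditions on $\xi_\mu$ hold because $0\preceq\nabla z_{\mu,L}\preceq LI$ and $z_{\mu,L}$ takes values in $\Omega$.

*The objective $\Psi$.* Let $G=G(X)>0$ and $L=2d/G$. Every coupling satisfies $D+V\ge G+V/L$, with equality exactly for the minimizers of $G$. These are therefore the minimizers of $F_L$.

Put $w=(X-Z)/(1+V/(2d))$, so that $\xi(X)=Gw$ and $\|w\|\le1$. Primes denote the same quantities at $X'$. By (13),
$$
G'\le G+2\langle w,X'-X\rangle+\delta^2 .
$$
By (2), this also holds when $G=0$, with $w=0$. Subdividing the segment gives $|G-G'|\le2\delta$. Then
$$
\Psi(X')-\Psi(X)=\tfrac12G(G'-G)+\tfrac14(G'-G)^2
$$
yields (12).

If $G$ or $G'$ vanishes, then $\|\xi(X)-\xi(X')\|\le2\delta$. Otherwise, (4) in both orders gives
$$
\langle X-X'-Z/L+Z'/L',\,Z-Z'\rangle\ge0.
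$$
Since $\|Z'\|\le1$, we get $\|Z-Z'\|/L\le\delta+|1/L-1/L'|$, and so
$$
G\|Z-Z'\|\le(2d+2)\delta .
$$
Also $|V-V'|\le2\|Z-Z'\|$, which implies $\|w-w'\|\le\delta+\frac32\|Z-Z'\|$. Altogether,
$$
\|Gw-G'w'\|\le|G-G'|+G\|w-w'\|\le(3d+6)\delta .
$$
Finally, $\xi_\mu$ has Lipschitz constant at most $GL=2d$, and $x-\xi_\mu(x)/l$ lies on the segment $[x,z_{\mu,L}(x)]\subset\Omega$. $\square$

### A.4 Proof of Lemma 4

Let $Lx=(L-1)p+z$ be the decomposition of $x$, and suppose $\partial\phi(p)$ contains some $y\ne z$. By convexity of $\partial\phi(p)$ and uniqueness of the decomposition,
$$
z_{\mu,L}\big(x+t(y-z)/L\big)=z+t(y-z),\qquad0\le t\le1 .
$$
If $z_{\mu,L}$ is differentiable at $x$, then $y-z$ is an eigenvector of its derivative with eigenvalue $L$.

By Rademacher's theorem, $z_{\mu,L}$ is differentiable at $X$ almost surely. Hence $Y=Z$ almost surely on $\{X\notin U\}$. Since $|Y-Z|\le1$, claim (i) follows. For a compact $E\subset\Omega\setminus U$, we also obtain
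$$
\mu(E)\le\mu^*(z_{\mu,L}(E))\le bL^d|E|,
$$
which proves (ii). $\square$

### A.5 Proof of Lemma 5

The proof is a good-$\lambda$ argument in the manner of Burkholder and Gundy. Its covering step is related to estimates in [4, 18], and its use of monotonicity to [19].

With the notation of Lemma 2, put $\Delta=|X-Z|$ and $\Lambda=|Y-P|$. Since $L\ge2$, we have $|X-P|\le\Delta$ and $|Z-P|\le2\Delta$. We claim that, for $r>0$ and $0<\delta\le1/16$,
$$
\mathbb P(\Lambda>r)\le\mathbb P(\Delta>\delta r)+C_2R\,\delta\;\mathbb P(\Lambda>r/4), \tag{14}
$$
where $C_2=C_2(\Omega,a)$.

Let $\Sigma$ be the bounded set of points $p$ for which $\partial\phi(p)$ contains points $z,y$ with $|z-p|\le r/8$ and $|y-p|=r$. If $\Lambda>r$ and $\Delta\le\delta r$, then $P\in\Sigma$, because $[Z,Y]\subset\partial\phi(P)$. In that case $X$ lies in the closed $\delta r$-neighborhood $\Sigma'$ of $\Sigma$. This event has probability at most $R|\Sigma'|$.

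We may assume $\Sigma\ne\emptyset$, which forces $r\le8/7$. Choose a maximal family $p_1,\dots,p_n\in\Sigma$ with mutual distances greater than $2r$.

*Upper bound on $|\Sigma'|$.* Fix $j$. Choose a maximal family $q_1,\dots,q_k\in\Sigma\cap B_{2r}(p_j)$ with mutual distances greater than $\delta r$, and let $z_i,y_i$ be the associated subgradients. Monotonicity of $\partial\phi$ gives
$$
|(q+v)-(q'+v')|\ge|q-q'|\qquad\text{for }v\in\partial\phi(q),\ v'\in\partial\phi(q').
$$
So the segments $q_i+[z_i,y_i]$ are more than $\delta r$ apart. They have length at least $7r/8$ and lie in $B_{5r}(2p_j)$. The cylinders of radius $\delta r/2$ around them are disjoint subsets of $B_{6r}(2p_j)$, so $k\le C_d\,\delta^{1-d}$.

The balls $B_{2\delta r}(q_i)$, taken over all $j$, cover $\Sigma'$. Thus $|\Sigma'|\le C_d'\,n\,\delta r^d$.

*Lower bound on $\mathbb P(\Lambda>r/4)$.* Fix $p=p_j$, with subgradients $z,y$. Put $m=(p+y)/2$ and $m'=(z+y)/2\in\Omega$. Every $y'\in B_{r/16}(m')$ satisfies $|y'-m|\le r/8$. If also $y'\in\partial\phi(p')$, monotonicity gives
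$$
(p'-y')\cdot(y'-y)\ge(p-y')\cdot(y'-y)=\frac{r^2}4-|y'-m|^2\ge\frac{15}{64}r^2 .
$$
Since $|y'-y|\le5r/8$, we get $|p'-y'|\ge3r/8$. Hence $\Lambda>r/4$ almost surely on $\{Y\in B_{r/16}(m')\}$.

The $n$ balls so obtained are disjoint, since each lies in $B_{5r/8}(p_j)$. Each contains the subset $m'+\frac r{16}(\Omega-m')$ of $\Omega$. Therefore
$$
\mathbb P(\Lambda>r/4)\ge n\,a|\Omega|(r/16)^d,
$$
and (14) follows.

Integrating (14) against $2r\,dr$ gives
$$
\|\Lambda\|^2\le\delta^{-2}\|\Delta\|^2+16C_2R\delta\,\|\Lambda\|^2.
$$
The variable $\Lambda$ is bounded. Taking $\delta=\min\{1/16,\,1/(32C_2R)\}$, we conclude that
$$
W_2(\mu,\mu^*)\le\|X-Y\|\le\|\Delta\|+\|\Lambda\|\le(1+\sqrt2/\delta)\,|\nabla F_L|(\mu).\qquad\square
$$

### A.6 Proof of Lemma 6

If $m<m'$ were both medians, the relatively open set $\{m<g<m'\}$ would have measure zero. But it is nonempty by connectedness, so it has positive measure. The median is thus unique. It is monotone in $g$ and commutes with adding constants, so it is $1$-Lipschitz.

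Let $A,A',A''$ be independent and uniform on $\Omega$. Condition on the event $g(A)\le m(g)\le g(A')$, which has probability at least $1/4$. Let $Q$ be the first point of $[A,A']$ at which $g=m(g)$.

If $[A,A']$ meets $B_r(x)$, with $r\le1$, then $(1-t)A+tA'\in B_{2r}(x)$ for $t$ in a subinterval of $[0,1]$ of length at least $r$. Before conditioning, $(1-t)A+tA'$ has density at most $2^d/|\Omega|$. Integrating in $t$ gives
$$
\mathbb P(Q\in B_r(x))\le\frac4r\cdot\frac{2^d|B_{2r}|}{|\Omega|}=C_0r^{d-1}.
$$
The bound is trivial for $r>1$.

Let $\nu$ be the law of $(1-\eta)Q+\eta A''$, a point of $\Omega$ within distance $\eta$ of $Q$. Conditioning on $A''$ gives $\nu(B_r(x))\le C_0(2r)^{d-1}$ for all $r$.

If $r\le\eta$, then landing in $B_r(x)$ requires $Q\in B_{2\eta}(x)$. Given $Q$, it confines $A''$ to a ball of radius $r/\eta$. Hence
$$
\nu(B_r(x))\le C_0(2\eta)^{d-1}\,\frac{|B_{r/\eta}|}{|\Omega|}\le C_\Omega\,\frac{r^d}\eta .
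$$
Together, these two bounds prove the lemma. $\square$
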